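\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf A Short Proof of Distributed Learning in Finite Time with Finitely Many Transmissions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Process of Elimination algorithms of Sundaram and Mitra, in which networked agents with private random signals exchange one bit per hypothesis in order to find the true hypothesis. These algorithms are known to succeed in finite time almost surely, and one of them also falls silent in finite time. The existing proof obtains the limits of the local beliefs from the strong law of large numbers, and then treats each algorithm separately. We give a shorter, self-contained proof of both guarantees. We first replace the limit theory by a pigeonhole observation and a union bound over a geometric series. We then show that a single formula gives the output of both algorithms on every sample path. Finally, we read off explicit high-probability bounds on the learning time and on the number of bits sent.
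\end{abstract}

\section{Introduction}
When the sensors that monitor an environment are spread across a network, it is common that none of them can determine the state of that environment alone. In {\it distributed hypothesis testing}, or {\it social learning}, the state is one of finitely many hypotheses, and the agents must combine their private signals with messages from their neighbors to decide which one it is.

Many rules achieve this in the limit, by averaging beliefs linearly \cite{jad} or log-linearly \cite{lalitha,nedic}, or by taking their minimum \cite{mitraA,mitraB}; event-triggered and quantized forms of the last rule appear in \cite{mitraC}. Sundaram and Mitra \cite{SM} obtained exact learning in {\it finite time} from binary messages with their Process of Elimination (PoE) algorithm \cite[Theorem 1]{SM}. They also showed that a variant, PoE-FC, does so with {\it finitely many transmissions} \cite[Theorem 2]{SM}.

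The argument in \cite{SM} is the only proof of these theorems that we know. It starts from a lemma quoted from earlier work (see \cite[Lemma 1]{mitraA} and \cite{mitraB}), which applies the strong law of large numbers to log-likelihood ratios, uses the positivity of relative entropy, and finds the limit of every local belief. These limits are then compared with a threshold from above and from below. Lastly, the messages are followed through the network, once for each algorithm.

\subsection*{Contributions of this paper}
First, we remove the limit theory. A thresholded belief can be wrong only by {\it retaining} a state that the agent can distinguish from the truth. One inequality between finite sums bounds the probability of this event (Lemma~\ref{lem:local}).

Second, we prove that both algorithms output the uniform distribution on the intersection of the agents' thresholded sets, whether or not those sets are correct (Lemma~\ref{lem:network}). The two theorems of \cite{SM} follow together, at full strength (Theorem~\ref{thm:main}).

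Third, the same proof bounds the learning time with high probability (Corollary~\ref{cor:time}), a task that \cite{SM} suggested for future work.

The tools are classical. Bounding an error probability by the square root of a product of likelihoods is the Bhattacharyya bound \cite{bhatt,kailath}, and the product formula behind it was used by Kakutani \cite{kakutani}. This device has been applied to Bayesian consistency in \cite{walkerhjort,walker}, and to log-linear distributed learning in \cite{nedic}. Flooding a network for as many rounds as its diameter is textbook material \cite[Chapter 4]{lynch}. The algorithms, and the division of the analysis into a local part and a network part, are due to \cite{SM}. Our contribution is the way each part is proved.

\subsection*{Notation and Terminology}
Let $\mathbb{N}=\{0,1,2,\ldots\}$. In a directed graph, $j$ is an {\it out-neighbor} of $i$ if $(i,j)$ is an edge. The {\it diameter} of a strongly connected graph is the least $D$ such that each node can reach each other node along at most $D$ edges. For a nonempty subset $C$ of the hypothesis set $\Theta$, we write $u(C)$ for the uniform distribution on $C$. As in \cite{SM}, we set $u(\emptyset)=u(\Theta)$.

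\section{Problem Formulation}
We use the model of \cite{SM}. The agents $\mathcal{V}=\{1,\ldots,n\}$ send messages along the edges of a fixed, strongly connected directed graph of diameter $D$. The set $\Theta$ consists of $m$ states, one of which is the fixed, unknown true state $\theta^*$. At time-step $t\in\mathbb{N}$, agent $i$ observes a signal $s_{i,t}$ in a finite set $\mathcal{S}_i$.

\begin{assumption}\label{as:signals}
For every $\theta\in\Theta$, agent $i$ knows a strictly positive distribution $l_i(\cdot|\theta)$ on $\mathcal{S}_i$. Its signals $s_{i,0},s_{i,1},\ldots$ are independent, each with distribution $l_i(\cdot|\theta^*)$.
\end{assumption}

The signals of different agents may be dependent. We write $\mathbb{P}$ for the joint law of all signals.

\begin{assumption}\label{as:prior}
Every agent has the prior $\pi_{i,0}=u(\Theta)$.
\end{assumption}

\begin{assumption}{(\textbf{Global Identifiability})}\label{as:ident}
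Whenever $\theta\ne\theta'$, some agent $i$ has $l_i(\cdot|\theta)\ne l_i(\cdot|\theta')$.\footnote{In \cite{SM} this is phrased as positivity of the relative entropy of the two distributions, which forces them to differ.}
\end{assumption}

\subsection*{Objective}
Each algorithm gives agent $i$ a {\it network belief} $\mu_{i,t}$, which is a distribution on $\Theta$. We must show that, almost surely, all of these beliefs equal $e_{\theta^*}=u(\{\theta^*\})$ from some finite time onward. For PoE-FC we must also show that, almost surely, only finitely many messages are sent.

\section{Towards an Elementary Proof: The Local Candidate Sets}

\subsection{What Does Each Agent Compute on Its Own?}
For a string $w=(w_0,\ldots,w_{t-1})\in\mathcal{S}_i^t$, put $l_i(w|\theta)=\prod_{r<t}l_i(w_r|\theta)$. If agent $i$ has observed $w$ before time-step $t$, then Bayes' rule and the uniform prior give it the {\it local belief}
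\begin{equation}\label{eq:bayes}
\pi_{i,t}(\theta)=\frac{l_i(w|\theta)}{\sum_{\theta'\in\Theta}l_i(w|\theta')}.
\end{equation}

\begin{definition}{(\textbf{Candidate Sets})}
Fix any $\alpha\in(0,1)$. The candidate set of agent $i$ at time-step $t$, and the set of common candidates, are
\[
A_{i,t}=\Big\{\theta\in\Theta:\pi_{i,t}(\theta)>\frac{\alpha}{m}\Big\},
\qquad C_t=\bigcap_{i\in\mathcal{V}}A_{i,t}.
\]
\end{definition}

Note that $A_{i,0}=C_0=\Theta$. Two states lie in the same {\it class} for agent $i$ if they give the same distribution $l_i(\cdot|\theta)$. Let $\Theta_i^*$ be the class of $\theta^*$. Assumption~\ref{as:ident} gives $\bigcap_i\Theta_i^*=\{\theta^*\}$.

\subsection{For How Long Can a Candidate Set Be Wrong?}
For $\theta\notin\Theta_i^*$, expanding the square shows that
\begin{equation}\label{eq:rho}
\sum_{s\in\mathcal{S}_i}\sqrt{l_i(s|\theta^*)\,l_i(s|\theta)}
=1-\frac12\sum_{s\in\mathcal{S}_i}\Big(\sqrt{l_i(s|\theta^*)}-\sqrt{l_i(s|\theta)}\Big)^2<1.
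\end{equation}
There are finitely many such pairs $(i,\theta)$, so we may fix $\rho\in(0,1)$ that bounds the left side for all of them. Let $T$ be the least time-step such that $A_{i,t}=\Theta_i^*$ for all $i\in\mathcal{V}$ and all $t\ge T$, with $T=\infty$ if there is none.

\begin{lemma}\label{lem:local}
Suppose Assumptions~\ref{as:signals} and~\ref{as:prior} hold, and let $c=nm\sqrt{m/\alpha}\,/(1-\rho)$. Then $\mathbb{P}(T>t)\le c\rho^t$ for all $t\in\mathbb{N}$. In particular, $T$ is finite almost surely.
\end{lemma}

\begin{proof}
The set $A_{i,t}$ is a union of classes by \eqref{eq:bayes}, and it is nonempty because some state has belief at least $1/m$. Hence, unless it equals the class $\Theta_i^*$, it contains some $\theta\notin\Theta_i^*$.

Fix $\theta\notin\Theta_i^*$. If the string $w$ puts $\theta$ in $A_{i,t}$, then $l_i(w|\theta^*)\le\frac{m}{\alpha}l_i(w|\theta)$ by \eqref{eq:bayes}, and therefore $l_i(w|\theta^*)\le\sqrt{\frac{m}{\alpha}\,l_i(w|\theta^*)\,l_i(w|\theta)}$. Summing over strings,
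\[
\mathbb{P}(\theta\in A_{i,t})
\le\sqrt{\frac{m}{\alpha}}\sum_{w\in\mathcal{S}_i^t}\sqrt{l_i(w|\theta^*)\,l_i(w|\theta)}
=\sqrt{\frac{m}{\alpha}}\bigg(\sum_{s\in\mathcal{S}_i}\sqrt{l_i(s|\theta^*)\,l_i(s|\theta)}\bigg)^{t}
\le\sqrt{\frac{m}{\alpha}}\,\rho^t .
\]
A union bound over the agents $i$, the states $\theta\notin\Theta_i^*$, and the time-steps $t,t+1,\ldots$ gives the claim.
\end{proof}

\textbf{Key Insight.} No estimate is needed for the event that an agent discards the true state. Some state always survives the threshold, so discarding $\theta^*$ entails retaining a state outside $\Theta_i^*$, and that event has already been counted.

\section{A Common Analysis of the PoE and PoE-FC Algorithms}

\subsection{Components of the Algorithms}
Time-steps $0=t_0<t_1<\cdots$ divide time into {\it epochs} $\mathcal{B}_k=\{t_k,\ldots,t_{k+1}-1\}$. We also put $t_{-1}=0$. Agent $i$ holds a working set $\Psi_i\subseteq\Theta$, is either {\it active} or inactive, and starts with $\mu_{i,0}=u(\Theta)$. Epoch $k\in\mathbb{N}$ runs as follows.

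\begin{itemize}
\item \textbf{Reset.} Each agent $i$ sets $\Psi_i=A_{i,t_k}$. Under PoE, every agent starts active. Under PoE-FC, agent $i$ starts active if and only if $A_{i,t_k}\ne A_{i,t_{k-1}}$.
\item \textbf{Exchange.} At each time-step of $\mathcal{B}_k$, the active agents simultaneously send their working sets to their out-neighbors. An agent that receives any sets intersects its working set with them, and is active for the rest of the epoch.
\item \textbf{Output.} After the last exchange, each active agent $i$ sets $\mu_{i,t_{k+1}}=u(\Psi_i)$. Network beliefs change in no other way.
\end{itemize}

These are Algorithms 1 and 2 of \cite{SM}, with each $m$-bit vector written as the set that it indicates.\footnote{In the notation of \cite{SM}, the vectors \texttt{round}$(\pi_{i,t})$ and $\psi_{i,t}$ indicate $A_{i,t}$ and $\Psi_i$, the vector $\psi_{i,prev}$ indicates $A_{i,t_{k-1}}$ on entry to epoch $k$, and an agent is active when its transmit flag is true. A silent neighbor contributes nothing to an intersection.}

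\subsection{Analysis of the Algorithms}
The next lemma involves no probability and holds for every sequence of signals.

\begin{lemma}\label{lem:network}
Let $k\in\mathbb{N}$. Suppose that the agents run PoE and $|\mathcal{B}_k|\ge D$, or that they run PoE-FC and every epoch has length at least $2D$. Then
\begin{equation}\label{eq:output}
\mu_{i,t_{k+1}}=u(C_{t_k})\qquad\text{for all } i\in\mathcal{V}.
\end{equation}
\end{lemma}

\begin{proof}
During epoch $k$, each working set is an intersection of some of the sets $A_{j,t_k}$, so it contains $C_{t_k}$. Say that $i$ {\it has heard from} $j$ if $i$ is active and $\Psi_i\subseteq A_{j,t_k}$. This holds for $i=j$ as soon as $j$ is active. Within the epoch it is never lost, and one exchange passes it on to all out-neighbors. Thus, once $j$ is active, every agent has heard from $j$ after $D$ more exchanges.

Under PoE, all agents start active. Under PoE-FC, if some agent starts active, then all agents are active after $D$ exchanges, by the previous paragraph. In both cases at least $D$ exchanges remain. Every agent $i$ therefore hears from every $j$, and ends the epoch active with $\Psi_i=C_{t_k}$. This gives \eqref{eq:output}.

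If no agent starts active under PoE-FC, then nothing is sent, $\mu_{i,t_{k+1}}=\mu_{i,t_k}$, and $C_{t_k}=C_{t_{k-1}}$. So \eqref{eq:output} for $k$ follows from \eqref{eq:output} for $k-1$. The induction starts at $k=-1$, where both sides are $u(\Theta)$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Sundaram and Mitra \cite{SM}]\label{thm:main}
Suppose Assumptions~\ref{as:signals}--\ref{as:ident} hold, and let $\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] Under PoE, if all but finitely many epochs have length at least $D$, then almost surely $\mu_{i,t}=e_{\theta^*}$ for all $i\in\mathcal{V}$ and all sufficiently large $t$.
\item[(b)] Under PoE-FC, if all epochs have length at least $2D$, then the same conclusion holds, and almost surely only finitely many messages are sent.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:local}, we may fix a sample path with $T<\infty$. Choose $K\in\mathbb{N}$ such that $t_K\ge T$ and Lemma~\ref{lem:network} applies to every $k\ge K$. For these $k$ we have $C_{t_k}=\bigcap_i\Theta_i^*=\{\theta^*\}$, so $\mu_{i,t_{k+1}}=e_{\theta^*}$ by \eqref{eq:output}. Network beliefs change only at the ends of epochs, so $\mu_{i,t}=e_{\theta^*}$ for all $t\ge t_{K+1}$. For $k>K$ we also have $A_{i,t_k}=\Theta_i^*=A_{i,t_{k-1}}$ for every $i$. Under PoE-FC no agent starts such an epoch active, and nothing is sent from time-step $t_{K+1}$ onward.
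\end{proof}

Theorem 1 of \cite{SM} assumes that the epoch lengths are nondecreasing and that one of them exceeds $D$, which implies the hypothesis of (a). Theorem 2 of \cite{SM} is (b) with the added assumption of nondecreasing lengths. Both are therefore proved in full.

\subsection{Discussion}
Beyond the independence of each agent's signals, the only fact from probability used above is the union bound. The strong law of large numbers, relative entropy, and the limits of the local beliefs have all dropped out, as has the separate lower bound on the beliefs in $\Theta_i^*$.

On the network side, the flooding step for PoE is the same fact that \cite{SM} uses. The saving is for PoE-FC, where \cite{SM} locates the epoch in which the candidate sets settle, finds an agent that initiates transmissions in it, and traces the algorithm from there. Identity \eqref{eq:output} holds in every epoch, so any late epoch will do. It also explains why the two theorems are really one: on a common schedule with epochs of length at least $2D$, the two algorithms produce {\it identical} network beliefs at all times and on all sample paths.

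Since Lemma~\ref{lem:local} is quantitative, we also obtain the following bound.

\begin{corollary}\label{cor:time}
Suppose Assumptions~\ref{as:signals}--\ref{as:ident} hold and all epochs have length $L$, where $L\ge D$ for PoE and $L\ge 2D$ for PoE-FC. For $\delta\in(0,1)$, let $\tau=\ln(c/\delta)/\ln(1/\rho)$. With probability at least $1-\delta$, we have $\mu_{i,t}=e_{\theta^*}$ for all $i\in\mathcal{V}$ and all $t\ge\tau+2L$, and under PoE-FC each edge carries at most $m(\tau+2L)$ bits in total.
\end{corollary}

\begin{proof}
Let $K=\lceil\tau/L\rceil$. Lemma~\ref{lem:local} gives $\mathbb{P}(T>t_K)\le c\rho^{KL}\le\delta$. When $T\le t_K$, the proof of Theorem~\ref{thm:main} applies with this $K$, and $t_{K+1}=(K+1)L\le\tau+2L$. An edge carries at most $m$ bits per time-step.
\end{proof}

\section{Conclusions and Extensions}
We derived the guarantees of PoE and PoE-FC from two facts: the probability of a wrong candidate set decays geometrically, and each sufficiently long epoch reports the intersection of the candidate sets.

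The second fact uses nothing about the candidate sets except that $A_{i,0}=\Theta$. Theorem~\ref{thm:main} therefore holds for any local rule that starts from $\Theta$ and almost surely settles on $\Theta_i^*$. To treat other signal models, only Lemma~\ref{lem:local} needs to be replaced. We have not optimized $c$ or $\rho$, and it would be of interest to find the exact exponential decay rate of the tail of the learning time.

\end{document}
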